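# Average Treatment Effects with Non-binary Instrumental Variables: A Short Proof of the Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrument with more than two values gives many Wald ratios, and under a homogeneity condition they must coincide. Dong et al. (2025) found the efficient influence function of the average treatment effect under this restriction. Their proof builds second-order submodels, uses them to characterize the whole tangent space, and then computes a projection. We prove the same theorem without these steps. An exact identity for the change in the estimand gives the influence functions without differentiating any conditional expectation. Efficiency then requires a submodel in only one nontrivial direction. The usual linear perturbation in that direction nearly satisfies the restriction, and a rare shift of the outcome removes the error without changing the score. No boundedness is assumed. For bounded outcomes, including binary ones, we also give a closed-form submodel that stays within the support of the data.

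## 1 Introduction

Whether excess body weight helps or harms patients with lung cancer is hard to learn from observational data, because weight and survival share causes that are seldom recorded. Dong et al. (2025) studied this question with a polygenic score as an instrument. The score is continuous, and reducing it to two levels wastes information. It is therefore natural to ask how precisely the average treatment effect can be estimated from the whole instrument.

For a binary instrument, Wang and Tchetgen Tchetgen (2018) identified the average treatment effect under a homogeneity condition and derived its efficient influence function. Hartwig et al. (2023) extended identification to continuous instruments. Dong et al. (2025) and Chen et al. (2025) allow an arbitrary weighting of the instrument and give the nonparametric influence function for each weight.

With a non-binary instrument, the agreement of all weights restricts the observed law. The main result of Dong et al. (2025, Theorem 2) is the efficient influence function under this restriction. Its form is that of the optimal instruments of Chamberlain (1987). Bounds for conditional moment models with unknown functions appear in Chamberlain (1992), Ai and Chen (2012) and Severini and Tripathi (2012), and Toth and van der Laan (2012) study efficiency in a structural model with the same conditional moment restriction.

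The difficulty is to exhibit submodels that satisfy the restriction exactly. As Dong et al. point out, the general theorem of Ai and Chen assumes that such submodels exist. Dong et al. instead take an arbitrary candidate score, split it into three conditional scores, and solve for a second-order term in the outcome density. This gives the orthocomplement of the tangent space, onto which they project. Nabi et al. (2026) have since used nonlinear paths for other equality constraints.

Our proof rests on two short identities. The first, (8) below, writes the change in the estimand as the integral of a single function against the change in the law. It replaces the score decompositions and the quotient rule. The second, (10), shows that the linear perturbation along the claimed efficient direction misses the restriction only at second order. Such an error is easy to remove. The candidate is then an influence function that lies in the tangent space, so it is efficient. The rest of the tangent space is never needed.

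The theorem is due to Dong et al., and our ingredients have familiar sources. Checking that a candidate lies in the tangent space is a standard strategy (Newey, 1990; van der Vaart, 1998). Identity (8) is a form of double robustness; compare Rotnitzky et al. (2021) and Chen et al. (2025, Proposition 3.1). Changing a mean by moving a small mass a long way goes back to Bahadur and Savage (1956). Our contribution is to combine these ideas into a complete proof, which uses no lemma of Dong et al. and no general efficiency bound.

## 2 Preliminaries

### 2.1 Framework and Notation

The observation $O=(Y,D,Z,X)$ has law $P$. It consists of an outcome $Y\in\mathbb R$, a treatment $D\in\{0,1\}$, a categorical or continuous instrument $Z$, and covariates $X$. Write $V=(Z,X)$ and $\mu^D(V)=\mathbb E[D\mid V]$. We fix finite versions of all conditional expectations and often omit arguments.

A *weight* is a function $\gamma(V)$ such that, almost surely, $\mathbb E[\gamma^2+|\gamma Y|\mid X]<\infty$ and $\delta^D_\gamma(X):=\operatorname{Cov}(\gamma,D\mid X)\ne0$. The conditional and average generalized Wald estimands are

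$$
\delta_\gamma(X)=\frac{\operatorname{Cov}(\gamma,Y\mid X)}{\operatorname{Cov}(\gamma,D\mid X)},\qquad \Delta_\gamma=\mathbb E[\delta_\gamma(X)]. \tag{1}
$$

Put $\beta_\gamma(X)=\mathbb E[Y-\delta_\gamma D\mid X]$ and $\mathcal E_\gamma=Y-\beta_\gamma-\delta_\gamma D$. Then

$$
\mathbb E[\mathcal E_\gamma\mid X]=\mathbb E[\gamma\mathcal E_\gamma\mid X]=0. \tag{2}
$$

The normalized weight $g=(\gamma-\mathbb E[\gamma\mid X])/\delta^D_\gamma$ satisfies

$$
\mathbb E[g\mid X]=0,\qquad \mathbb E[gD\mid X]=1,\qquad \mathbb E[gY\mid X]=\delta_\gamma. \tag{3}
$$

### 2.2 Paths and Influence Functions

We use the definitions of van der Vaart (1998, Section 25.3). Let $L^2_0(P)$ be the space of square-integrable functions with mean zero. A *path* with *score* $s\in L^2_0(P)$ is a family of laws $P_t$ with $P_0=P$ whose densities satisfy

$$
\int\Big(\frac{\sqrt{p_t}-\sqrt p}{t}-\frac12 s\sqrt p\Big)^2\longrightarrow0\qquad(t\to0). \tag{4}
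$$

Given a class of paths in a model, the *tangent space* is the closed linear span of their scores. An *influence function* of a parameter is any $\Psi\in L^2_0(P)$ such that the derivative of the parameter along each path is $\mathbb E[\Psi s]$. Two influence functions differ by a function orthogonal to the tangent space. Hence at most one lies in that space, and it has the smallest variance. It is called *efficient*.

We will use one elementary fact. Suppose that $s_t\to s\in L^2_0(P)$ almost surely, that $|s_t|\le S$ for some $S\in L^2(P)$, and that $1+ts_t\ge0$. Then

$$
dP_t\propto(1+ts_t)\,dP\quad\text{is a path with score }s. \tag{5}
$$

Indeed, the normalizing constant is $1+o(t)$, and (4) follows by dominated convergence from $|\sqrt{1+u}-1|\le|u|$.

## 3 Identification of the Average Treatment Effect

We recall the identification result because it supplies the model. Let $Y(0)$ and $Y(1)$ be potential outcomes with $Y=Y(D)$. Let $U$ be an unmeasured confounder, and put $\tau(X,U)=\mathbb E[Y(1)-Y(0)\mid X,U]$.

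**Assumption 1 (Relevance).** $\operatorname{Var}\{\mu^D(V)\mid X\}>0$ almost surely.

**Assumption 2 (Independence).** $Z\perp\!\!\!\perp U\mid X$.

**Assumption 3 (Exclusion).** $Z\perp\!\!\!\perp Y\mid(D,X,U)$.

**Assumption 4 (Latent ignorability).** $Y(d)\perp\!\!\!\perp(Z,D)\mid(X,U)$ for $d=0,1$.

**Assumption 5 (Homogeneity).** $\operatorname{Cov}\{\mathbb E[D\mid Z=z,X,U]-\mathbb E[D\mid X,U],\,\tau(X,U)\mid X\}=0$ for every $z$.

**Theorem 1 (Dong et al., 2025).** *Let $\delta(X)=\mathbb E[Y(1)-Y(0)\mid X]$. Under Assumptions 1–5 there is a function $\beta(X)$ such that*

$$
\mathbb E[Y-\beta(X)-\delta(X)D\mid V]=0. \tag{6}
$$

*Consequently $\delta_\gamma=\delta$ and $\Delta_\gamma=\mathbb E[Y(1)-Y(0)]$ for every weight $\gamma$.*

Averaging (6) over $Z$ gives $\beta=\mathbb E[Y\mid X]-\delta\,\mathbb E[D\mid X]$. Thus (6) is exactly constraint (7) of Dong et al., written in the form used by Chen et al. (2025, Theorem 2.3).

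## 4 Semiparametric Efficiency Theory

### 4.1 The Efficient Influence Function

Let $\mathcal M_{\rm np}$ be the model of all laws at which $\Delta_\gamma$ is defined. Let $\mathcal M_{\rm sp}$ be the model of all laws that satisfy Assumption 1 and (6) for some $\beta$ and some integrable $\delta$. Relevance makes these coefficients unique. On $\mathcal M_{\rm sp}$ write $\Delta=\mathbb E[\delta(X)]$ and $\mathcal E=Y-\beta-\delta D$.

As with an ordinary mean, some paths must be excluded. Adding $D/t^3$ to $Y$ with probability $t^4$ gives a path with score zero that changes the estimand by $t$. Dong et al. exclude such paths implicitly, by differentiating under the integral sign. We make the exclusion explicit with a second-moment condition of the classical kind (Ibragimov and Has'minskii, 1981, Chapter I).

Let $(\beta_t,\delta_t)$ be the coefficients at $P_t$, meaning $(\beta_\gamma,\delta_\gamma)$ in $\mathcal M_{\rm np}$ and $(\beta,\delta)$ in $\mathcal M_{\rm sp}$. Keeping $g$ fixed at its value under $P$, put

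$$
\psi_t=g\,(Y-\beta_t-\delta_tD)+\delta_t,\qquad \Delta_t=\mathbb E_t[\delta_t]. \tag{7}
$$

A path is *regular* if $(\beta_t,\delta_t)\to(\beta_0,\delta_0)$ in $P$-probability and $\mathbb E[\psi_t^2]+\mathbb E_t[\psi_t^2]=O(1)$. Influence functions and tangent spaces refer to regular paths. In Statement (3) below the weight is $\gamma_{\rm opt}$, and Remark S.1 shows that also requiring regularity for other given weights changes nothing.

We assume only that the objects in the theorem are defined. Thus the stated influence functions have finite variance. In Statement (3), $0<\sigma^2<\infty$, $\mathbb E[\sigma^{-2}\mid X]<\infty$ and $\mathbb E[\gamma_{\rm opt}^2\mid X]<\infty$ almost surely. The last condition is part of the assertion that $\gamma_{\rm opt}$ is a weight, since Dong et al. take weights in $L^2(P)$.

**Theorem 2 (Dong et al., 2025).**

1. *For each weight $\gamma$, the estimand $\Delta_\gamma$ has exactly one influence function in $\mathcal M_{\rm np}$, which is therefore efficient:*
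$$
\Psi_\gamma=\frac{\gamma-\mathbb E[\gamma\mid X]}{\delta^D_\gamma(X)}\,\mathcal E_\gamma+\delta_\gamma(X)-\Delta_\gamma .
$$

2. *In $\mathcal M_{\rm sp}$, every weight gives $\delta_\gamma=\delta$, $\Delta_\gamma=\Delta$ and $\mathcal E_\gamma=\mathcal E$, and every $\Psi_\gamma$ is an influence function of $\Delta$.*

3. *Let $\sigma^2(V)=\mathbb E[\mathcal E^2\mid V]$ and $\kappa_j(X)=\mathbb E[\mu^D(V)^{j-1}/\sigma^2(V)\mid X]$ for $j=1,2,3$. In $\mathcal M_{\rm sp}$, the efficient influence function of $\Delta$ is*
$$
\Psi_{\rm eff}=\gamma_{\rm opt}\,\mathcal E+\delta(X)-\Delta,\qquad 
\gamma_{\rm opt}=\frac{\kappa_1\mu^D(V)-\kappa_2}{\sigma^2(V)\,(\kappa_1\kappa_3-\kappa_2^2)} .
$$
*Moreover $\mathbb E[\gamma_{\rm opt}\mid X]=0$ and $\delta^D_{\gamma_{\rm opt}}=1$, so $\Psi_{\rm eff}=\Psi_{\gamma_{\rm opt}}$ is one of the functions in Statement (2).*

The proof is in Supplementary Material S.2. Statements (1) and (2) come from the exact identity

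$$
\Delta_t-\Delta_0=\int\psi_t\,d(P_t-P). \tag{8}
$$

For Statement (3), the main task is to show that $s=\gamma_{\rm opt}\mathcal E$ lies in the tangent space. Define $h=(\kappa_1D-\kappa_2)/(\kappa_1\kappa_3-\kappa_2^2)$. The formula for $\gamma_{\rm opt}$ says that

$$
\mathbb E[s\mathcal E\mid V]=\sigma^2\gamma_{\rm opt}=\mathbb E[h\mid V]. \tag{9}
$$

Since $h$ has the form $a(X)+b(X)D$, the function $\mathcal E-th$ is the residual for the coefficients $(\beta+ta,\delta+tb)$. By (6) and (9),

$$
\mathbb E[(1+ts)(\mathcal E-th)\mid V]=-t^2\,\mathbb E[sh\mid V]. \tag{10}
$$

So $(1+ts)\,dP$ satisfies (6) up to an error $o(t)$. We cancel this error by moving $Y$ a distance $1/|t|$ with probability $o(t^2)$. An event that rare does not affect the score.

**Remark 1.** Statement (2) applies to the weight $\gamma_0=\mu^D(V)$ computed at $P$. If $\sigma^2$ does not depend on $Z$, then $\gamma_{\rm opt}$ is the normalized version of $\gamma_0$. This gives the local efficiency result of Dong et al. (2025, Theorem 3) with no further calculation.

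### 4.2 A Least Favourable Submodel in Closed Form

This subsection is not needed for Theorem 2. Moving $Y$ is allowed in $\mathcal M_{\rm sp}$, which does not restrict the range of the outcome. When the outcome is known to be binary, however, one wants a path that keeps it binary.

Such a path is obtained by letting the step size depend on $V$. Put $\lambda(V)=\mathbb E[h\mathcal E\mid V]/\sigma^2$. Then $\mathbb E[s(\mathcal E-th)\mid V]=(1-t\lambda)\,\mathbb E[h\mid V]$, and hence

$$
\mathbb E\Big[\Big(1+\frac{ts}{1-t\lambda}\Big)(\mathcal E-th)\,\Big|\,V\Big]=0. \tag{11}
$$

Suppose that $\mathcal E$, $\delta$, $h$ and $1/\sigma^2$ are bounded, as they are under Conditions S1–S2 of Dong et al. For small $t$,

$$
dP_t=\{1+t(\delta-\Delta)\}\Big(1+\frac{t\,\gamma_{\rm opt}\mathcal E}{1-t\lambda}\Big)\,dP
$$

is then a probability law. It satisfies (6) by (11), and its score is exactly $\Psi_{\rm eff}$. Only the bound on the outcome is needed for the following conclusion.

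**Theorem 3.** *If $Y$ is bounded under $P$, then Theorem 2 remains true when both models are restricted to laws that are absolutely continuous with respect to $P$.*

**Remark 2.** Often two linear paths suffice. Let $\varepsilon=Y-\mathbb E[Y\mid D,V]$. In addition to the four bounds above, suppose that $\mathbb E[\varepsilon^2\mid V]$ is bounded away from zero. Put $s_1=\varepsilon\,\mathbb E[h\mid V]/\mathbb E[\varepsilon^2\mid V]$ and $s_2=\Psi_{\rm eff}-s_1$. Then

$$
\mathbb E[(1+ts_1)(\mathcal E-th)\mid V]=0,\qquad \mathbb E[(1+ts_2)\mathcal E\mid V]=0 .
$$

Both linear paths stay in $\mathcal M_{\rm sp}$, although the linear path with score $s_1+s_2$ generally does not. The tangent space contains the sum because it is a linear span.

## 5 Discussion

The efficiency bound for the average generalized Wald estimand can be proved without describing the tangent space. It is enough to realize one direction, and the formula for $\gamma_{\rm opt}$ shows how the coefficients must move in that direction. We have not revisited the estimators of Dong et al., nor models that impose other restrictions on the range of an unbounded outcome.

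The construction relies mainly on the residual being linear in the outcome and in the unknown coefficients. It may therefore be useful for the projected instruments of Chen and Cui (2026), whose efficiency analysis is carried out in the nonparametric model.

# Supplementary Material

## S.1 Proof of Theorem 1

This is the argument of Dong et al., included for completeness. Assumption 4 gives $\mathbb E[Y\mid D,V,U]=\mathbb E[Y(0)\mid X,U]+\tau(X,U)D$. By Assumption 2,

$$
\mathbb E[Y-\delta D\mid Z=z,X]=\mathbb E[Y(0)\mid X]+\operatorname{Cov}\{\tau(X,U),\,\mathbb E[D\mid Z=z,X,U]\mid X\}.
$$

By Assumption 5 the right side does not depend on $z$, which proves (6). Then $\operatorname{Cov}(\gamma,Y-\delta D\mid X)=0$, so $\delta_\gamma=\delta$. ∎

## S.2 Proof of Theorem 2

### S.2.1 Proof of Statement (1)

*The derivative.* Take a regular path. The function $g$ is a linear combination of $1$ and $\gamma$ with coefficients depending on $X$. So (2), applied at $P_t$, gives $\mathbb E_t[\psi_t\mid X]=\delta_t$. By (3), $\mathbb E[\psi_t\mid X]=\delta_\gamma$, whatever $\beta_t$ and $\delta_t$ are. This proves (8), and therefore

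$$
\frac{\Delta_t-\Delta_0}{t}=\int\psi_t(\sqrt{p_t}+\sqrt p)\;\frac{\sqrt{p_t}-\sqrt p}{t}.
$$

By regularity, $\psi_t(\sqrt{p_t}+\sqrt p)$ is bounded in $L^2$. By (4), the right side is thus $\mathbb E[sF_t]+o(1)$, where $F_t=\tfrac12\psi_t(1+\sqrt{p_t/p})$. The functions $F_t$ are bounded in $L^2(P)$, so $sF_t$ is uniformly integrable by Cauchy–Schwarz. They tend to $\psi_0$ in probability. The derivative is therefore $\mathbb E[s\psi_0]=\mathbb E[s\Psi_\gamma]$.

*Uniqueness.* For $m\ge1$ let $A=\{\mathbb E[g^2+|\mathcal E_\gamma|+|g\mathcal E_\gamma|\mid X]\le m\}$. Take a bounded mean-zero $s$ that vanishes off $A$, and let $dP_t=(1+ts)\,dP$. The conditional means given $X$ of $D$, $g$, $gD$, $\mathcal E_\gamma$ and $g\mathcal E_\gamma$ change by $O(t)$ uniformly on $A$, and do not change off $A$. By (2) and (3), both

$$
\delta_t-\delta_\gamma=\frac{\operatorname{Cov}_t(g,\mathcal E_\gamma\mid X)}{\operatorname{Cov}_t(g,D\mid X)}
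\quad\text{and}\quad
\beta_t-\beta_\gamma=\mathbb E_t[\mathcal E_\gamma-(\delta_t-\delta_\gamma)D\mid X]
$$

are then well defined and uniformly $O(t)1_A$. Since $1_Ag\in L^2(P)$, the path is regular. As $m$ varies, these scores are dense in $L^2_0(P)$, so the influence function is unique. ∎

### S.2.2 Proof of Statement (2)

By (6), $\operatorname{Cov}(\gamma,Y-\delta D\mid X)=0$. Hence $\delta_\gamma=\delta$ and $\beta_\gamma=\beta$, which gives the three equalities. Along a regular path in $\mathcal M_{\rm sp}$, equation (6) at $P_t$ gives $\mathbb E_t[\psi_t\mid V]=\delta_t$. So (8) holds again, and the same limit gives the derivative $\mathbb E[s\Psi_\gamma]$. ∎

### S.2.3 Proof of Statement (3)

By Cauchy–Schwarz and relevance, $\kappa_1\kappa_3-\kappa_2^2>0$. The definition of the $\kappa_j$ gives $\mathbb E[\gamma_{\rm opt}\mid X]=0$ and $\mathbb E[\gamma_{\rm opt}D\mid X]=1$. Thus $\Psi_{\rm eff}=\Psi_{\gamma_{\rm opt}}$, which is an influence function by Statement (2). It remains to show that it lies in the tangent space.

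Its summands $\gamma_{\rm opt}\mathcal E$ and $\delta-\Delta=\mathbb E[\Psi_{\rm eff}\mid X]$ both belong to $L^2_0(P)$. For bounded mean-zero $f(X)$, the path $(1+tf)\,dP$ leaves the law given $X$ unchanged, so it is a regular path in $\mathcal M_{\rm sp}$. Hence $\delta-\Delta$ lies in the tangent space.

For the other summand, write $h=a(X)+b(X)D$ as in (9), fix $m\ge1$, and put

$$
A=\{|a|+|b|+\mathbb E[\gamma_{\rm opt}^2\mid X]\le m\},\qquad s=1_A\gamma_{\rm opt}\mathcal E,\qquad h_A=1_Ah .
$$

As $m\to\infty$, $s\to\gamma_{\rm opt}\mathcal E$ in $L^2(P)$. So it suffices to find a regular path in $\mathcal M_{\rm sp}$ with score $s$. By (9),

$$
|h_A|\le m,\qquad \mathbb E[s\mathcal E\mid V]=\mathbb E[h_A\mid V],\qquad \mathbb E[\,|s\mathcal E|\mid V]=1_A\sigma^2|\gamma_{\rm opt}|\le m. \tag{S.1}
$$

*The path.* Let $s_t=s\,1\{|s|\le|t|^{-1/2}\}$, so that $|ts_t|\le|t|^{1/2}$. By (5), $dQ_t\propto(1+ts_t)\,dP$ is a path with score $s$. By (6) and (S.1), its error in the restriction is

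$$
r_t(V):=\mathbb E_{Q_t}[\mathcal E-th_A\mid V]
=t\;\frac{\mathbb E[(s_t-s)\mathcal E-ts_th_A\mid V]}{1+\mathbb E[ts_t\mid V]} .
$$

Hence $|r_t/t|\le3m\,1_A$ for $|t|\le1/4$, and $r_t/t\to0$ almost surely by dominated convergence.

For small $t$, define $P_t$ as follows. Draw $O$ from $Q_t$. Then, with probability $|t\,r_t(V)|$, subtract $\operatorname{sign}(r_t)/|t|$ from $Y$.

*It lies in the model.* The shift changes the conditional mean of $Y$ given $V$ by exactly $-r_t$. So $\mathbb E_t[\mathcal E-th_A\mid V]=0$, which is (6) with

$$
\beta_t=\beta+t1_Aa,\qquad \delta_t=\delta+t1_Ab .
$$

The law of $(D,V)$ is the same as under $Q_t$. Since $\mathbb E[|\gamma_{\rm opt}|\mid X]$ is bounded on $A$, we have $\operatorname{Cov}_t(\gamma_{\rm opt},D\mid X)=1+O(|t|^{1/2})$ uniformly. The instrument is therefore still relevant.

*Its score is $s$.* A shift occurs with probability $t^2\,\mathbb E_{Q_t}|r_t/t|=o(t^2)$. Thus

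$$
\int(\sqrt{p_t}-\sqrt{q_t})^2\le\int|p_t-q_t|=o(t^2),
$$

and $P_t$ inherits (4) from $Q_t$.

*It is regular.* The coefficients converge uniformly. The function $\psi_t=\psi_0+t(1_Ab-\gamma_{\rm opt}h_A)$ is bounded in $L^2(P)$, and hence in $L^2(Q_t)$. The shift changes $\psi_t$ by an amount with mean square

$$
\mathbb E_{Q_t}\big[\gamma_{\rm opt}^2\,|r_t/t|\big]\le3m\,\mathbb E_{Q_t}[1_A\gamma_{\rm opt}^2]=O(1).
$$

So $\mathbb E_t[\psi_t^2]=O(1)$. This completes the proof of Theorem 2. ∎

**Remark S.1.** The last paragraph applies with $\gamma_{\rm opt}$ replaced by any normalized weight $g$ for which $\Psi_\gamma$ and $1_Ag$ are square-integrable. For finitely many given weights, the second requirement is met by adding each $\mathbb E[g^2\mid X]$ to the sum that defines $A$. Thus $\Psi_{\rm eff}$ and any $\Psi_\gamma$ can be compared within one class of paths.

## S.3 Proof of Theorem 3

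Only the path $P_t$ of Section S.2.3 can fail to be absolutely continuous, so only it must be replaced. Add $|\beta|+|\delta|+\kappa_1$ to the sum that defines $A$. Then $|\mathcal E|\le C$ on $A$ for a constant $C$, and $|\lambda|\le m/\sigma$ on $A$ by Cauchy–Schwarz.

Put $W(V)=1_A(|\lambda|+C|\gamma_{\rm opt}|)$. Then $|s|\le W$, and $\mathbb E[W^2\mid X]$ is bounded. Let $dP_t\propto L_t\,dP$, where

$$
L_t=1+\frac{ts}{1-t1_A\lambda}\quad\text{if }3|t|W\le1,\qquad L_t=0\quad\text{otherwise}.
$$

We have $0\le L_t\le3/2$, $|L_t-1|\le3|t|W$ and $(L_t-1)/t\to s$. By (5), this is a path with score $s$.

The events $A$ and $\{3|t|W\le1\}$ depend only on $V$, so (11) gives $\mathbb E_t[\mathcal E-th_A\mid V]=0$. By Cauchy–Schwarz, $\mathbb E[(1+|\gamma_{\rm opt}|)\,|L_t-1|\mid X]=O(t)$ uniformly. Hence $\operatorname{Cov}_t(\gamma_{\rm opt},D\mid X)=1+O(t)$, and the path lies in $\mathcal M_{\rm sp}$. Its coefficients are those of Section S.2.3 and its likelihood ratio is bounded, so it is regular. ∎
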